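# Functions known up to a bi-Lipschitz warp in Gaussian white noise: quadratic minimax risk, price of adaptation and ideal maxiset

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic risk in the Gaussian white noise model on the $d$-dimensional torus when the signal is an unknown small bi-Lipschitz warp of a known template. For every square integrable template and every noise level $n^{-1/2}$, we determine the minimax risk up to constant factors in the risk and in $n$, and an additive term $1/n$. We then find what knowledge of the template is worth. Over functions bounded by one, and with a constant factor more data, a single estimator matches this benchmark within a factor $\log\log n$ if $d=1$ and $(\log\log n)^{2/(d+2)}$ if $d\ge2$. Both orders are optimal. For regular nonparametric rates the loss disappears: one explicit space is the largest warp-invariant set contained in the maxiset of any procedure.

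**Keywords:** Maxiset, minimax risk, warping, deformable template, instance optimality, Gaussian noise.

## 1 Introduction

Suppose that we observe, on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$,
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\tag{1}$$
where $W$ is a Gaussian white noise. The risk of an estimator $\hat f$ is $\mathbb E_f\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb T)$.

Chesneau (2007) studied two one-dimensional variants of (1), with drifts $f/v$ and $f\circ H^{-1}$, where $v$ and $H$ are known. He used the warped wavelets of Kerkyacharian and Picard (2004). Under a Muckenhoupt condition, he identified the maxiset of a hard thresholding rule, that is, the set of functions at which it attains a given rate (Cohen, DeVore, Kerkyacharian and Picard (2001)). He deduced that the rule is nearly minimax over weighted Besov balls.

Such results leave a basic question open. A maxiset describes every function but only one procedure. A minimax bound covers every procedure but only the worst function of a ball. When a rule is slow at a given $f$, is the rule to blame, or is $f$?

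Some restriction is needed, since the constant estimator $\hat f=f$ is perfect at $f$. The maxiset literature restricts the procedures, for instance to tree rules or to model selection rules. See Autin (2008), Autin, Le Pennec, Loubes and Rivoirard (2010), and Autin, Freyermuth and von Sachs (2011). Here we allow all procedures, and require only that they also work at the slightly warped copies $f\circ H^{-1}$ of $f$. The benchmark is the minimax risk $R_n(f)$ over these copies. It is the risk of an oracle who knows the template $f$ but not the warp $H$.

Our study has three parts.

First, we compute $R_n(f)$ for every $f\in\mathbb L^2(\mathbb T)$ and every $n$:
$$c\,\Psi(f,c/n)\le R_n(f)\le C\,\Psi(f,C/n)+C/n .$$
The functional $\Psi$ is the sum of two terms. One adds up local oscillations of $f$, truncated at the noise level. The other is the bias, without the variance, of the best variable bandwidth that is constrained to be Lipschitz.

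Second, we determine the price of not knowing the template. For every large enough constant $A$,
$$\inf_{\hat f}\ \sup_{\|f\|_\infty\le1}\ \frac{\mathbb E_f\|\hat f-f\|^2}{R_{n/A}(f)+1/n}\ \asymp\ \begin{cases}\log\log n,&d=1,\\ (\log\log n)^{2/(d+2)},&d\ge2.\end{cases}$$
For comparison, mimicking the wavelet oracle of Donoho and Johnstone (1994) costs a factor $\log n$.

Third, we consider regular rates such as $n^{-\alpha}$ with $0<\alpha<1$. We exhibit the largest warp-invariant set on which any procedure can attain the rate. No logarithmic factor is lost.

Several ideas come from earlier work. Orbits of templates are the models of Grenander (1993). Competing with an oracle who knows the parameter up to a transformation follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016), who treat relabellings of a discrete distribution. Lipschitz bandwidths play the role of the trees of Donoho (1997) and of Cohen, Dahmen, Daubechies and DeVore (2001). We pass from local entropy to risk by the method of Le Cam (1973) and Birgé (2006); Neykov (2022) gives its sharp form for convex sets. The main work here is to evaluate the local entropy of the orbit of an arbitrary function.

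We treat only the quadratic loss, and the estimators of Sections 3 and 4 are not meant to be computed efficiently. Since the warps are only Lipschitz, the benchmark does not reward smoothness beyond order one (see Example 3.1 and Remark 4.1).

Section 2 introduces the tools. Section 3 computes the minimax risk over an orbit, and Section 4 the price of adaptation. Section 5 gives the ideal maxiset. Section 6 returns to the model with a function $v$. Section 7 proves the technical lemmas.

## 2 Warps, bandwidths and oscillation functionals

We use the supremum distance $|x-y|$ on $\mathbb T$, so the open balls $B(x,r)$ are cubes. For a ball $B$, $2B$ is the concentric ball of double radius. We write $|A|$ for Lebesgue measure or cardinality, and $\ell(Q)$ for the side of a dyadic cube. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the number $\kappa$ below.

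### 2.1 Warps and orbits

**Definition 2.1.** Fix $0<\kappa\le1/2$. Let $\mathcal H_\kappa$ be the set of maps $H=\mathrm{id}+u$, where $u:\mathbb T\to\mathbb R^d$ is $\kappa$-Lipschitz and bounded by $\kappa$. For $f\in\mathbb L^2(\mathbb T)$ and real $n>0$, put
$$\mathcal O(f)=\{f\circ H^{-1}:H\in\mathcal H_\kappa\},\qquad R_n(f)=\inf_{\tilde f}\sup_{g\in\mathcal O(f)}\mathbb E_g\|\tilde f-g\|^2.\tag{2}$$

Each $H\in\mathcal H_\kappa$ is a homeomorphism, and $H$ and $H^{-1}$ are 2-Lipschitz. They therefore change measures by a factor of at most $2^d$. By density of the continuous functions, $H\mapsto f\circ H^{-1}$ is continuous from the uniform topology into $\mathbb L^2$.

We use two standard lower bounds in model (1); see Tsybakov (2009), Chapter 2.

- *Assouad's lemma.* If $\Delta_1,\dots,\Delta_q$ are orthogonal and $n\|\Delta_i\|^2\le1$, the minimax risk over $\{f+\sum\omega_i\Delta_i:\omega\in\{0,1\}^q\}$ is at least $c\sum\|\Delta_i\|^2$.
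- *Fano's lemma.* If $q\ge4$ functions have mutual distances in $[\varepsilon,\varepsilon']$ and $n\varepsilon'^2\le\frac12\log q$, every estimator has average risk at least $\varepsilon^2/16$ over them.

### 2.2 The functionals

The oscillation of $f$ on a set $A$ is
$$e(f,A)=\inf_{s\in\mathbb R}\int_A|f-s|^2 .$$
It is nondecreasing in $A$ and superadditive on disjoint sets. Its square root is a seminorm in $f$.

A *packing* is a finite family of balls of radii at most $1/8$ whose doubles are disjoint. For $t>0$, put
$$V(f,t)=\sup_{\text{packings }(B_i)}\ \sum_i\min\{e(f,B_i),t\}.\tag{3}$$

**Definition 2.2.** A *bandwidth* is a 1-Lipschitz function $h:\mathbb T\to(0,1]$. A ball $B(x,r)$ is *$h$-admissible* if $r<h(x)/8$. Let $\mathcal B(f,h)$ be the supremum of $\sum_ie(f,B_i)$ over packings of $h$-admissible balls. Put
$$N(h)=\int_{\mathbb T}h^{-d},\qquad \Phi(f,t)=\min_h\{\mathcal B(f,h)+tN(h)\}.\tag{4}$$
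Choose any minimizer $h_*$, and set
$$b(f,t)=\mathcal B(f,h_*),\qquad \Psi(f,t)=V(f,t)+b(f,t).$$

The minimum exists by the Arzelà–Ascoli theorem. Indeed, $N(h)\ge c\log(1/\min h)$, and $\mathcal B(f,\cdot)$ is lower semicontinuous for uniform convergence.

The functional $\mathcal B(f,h)$ is nondecreasing in $h$, and $\mathcal B(f,h\vee h')\le\mathcal B(f,h)+\mathcal B(f,h')$. Also, $\mathcal B(\cdot,h)^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Comparing $h_*$ with $h_*\wedge h$ and with $h_*\vee h$ gives the following.

**Property 2.1.** For every bandwidth $h$,
$$b(f,t)\le\mathcal B(f,h)+t\int(h^{-d}-h_*^{-d})_+,\tag{5}$$
$$t\int(h_*^{-d}-h^{-d})_+\le\mathcal B(f,h).\tag{6}$$

If $B(x,r)$ is not $h$-admissible, then $h\le9r$ on it. So a packing contains at most $CN(h)$ such balls. Since $N(h)\ge1$, we get
$$\Psi(f,t)+t\le C\,\Phi(f,t).\tag{7}$$

**Definition 2.3.** A bandwidth is *anchored* on a finite set $X$ if, for some radii $0<r_x\le1$,
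$$h(y)=1\wedge\min_{x\in X}(r_x+|y-x|).\tag{8}$$
One can always take $r_x=h(x)$. If $X=\emptyset$, then $h=1$ and $\operatorname{dist}(\cdot,X)=\infty$.

### 2.3 Geometrical lemmas

The next five lemmas are proved in the Appendix. Their constants do not depend on $\kappa$.

**Lemma 2.1.** *Let $h,h'$ be bandwidths and $K\ge1$.*

*(a) If $H$ and $H^{-1}$ are $K$-Lipschitz and $h'\circ H\le Kh$, then $\mathcal B(f\circ H^{-1},h')\le C_K\mathcal B(f,h)$.*

*(b) Let $U:A\to\mathbb T$ be measurable, with $|U(y)-y|\le h(y)/20$ and $|U^{-1}(S)|\le K|S|$ for all measurable $S$. Then $\int_A|f\circ U-f|^2\le C_K\mathcal B(f,h)$.*

**Lemma 2.2.** *For all $f$ and $t$, there are a finite set $X$ and a bandwidth $h_0$ with*
$$|X|\le V(f,t)/t,\qquad \mathcal B(f,h_0)\le V(f,t),\qquad 8h_0\ge1\wedge\operatorname{dist}(\cdot,X).$$
*If $\|f\|_\infty\le1$, then also $8h_0\ge1\wedge t^{1/d}$. For all bandwidths $h,h'$,*
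$$h\le K\max\{h',\operatorname{dist}(\cdot,X)\}\ \Longrightarrow\ \mathcal B(f,h)\le C_K\{\mathcal B(f,h')+V(f,t)\}.\tag{9}$$
*In particular, the bandwidth $h_X$ anchored on $X$ with radii $h_0(x)$ satisfies $\mathcal B(f,h_X)\le CV(f,t)$.*

Let $X$ be finite and $\lambda\ge100$, and put $\rho_j=\lambda^{-j}$. Choose $X_0\subset X_1\subset\cdots$, where $X_j$ is a maximal subset of $X$ with mutual distances at least $\rho_j$. A *node* is a pair $(j,x)$ with $x\in X_j$. It is *free* if no $x'\in X$ satisfies
$$\rho_{j+2}\le|x'-x|<\rho_j/4 .$$
Counts of the following kind are familiar in computational geometry (Har-Peled and Mendel (2006)).

**Lemma 2.3.** *At most $2|X|$ nodes are not free.*

The bounds of the next lemma involve only the number of anchors, however small the radii are.

**Lemma 2.4.** *Let $h$ be anchored on $k$ points.*

*(a) There is a linear space $L_h$ of dimension at most $C(k+1)$ such that $\operatorname{dist}(g,L_h)^2\le C\mathcal B(g,h)$ for all $g\in\mathbb L^2$.*

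*(b) If $d\ge2$, then $e(g,\mathbb T)\le C(k+1)^{2/d}\mathcal B(g,h)$ for all $g\in\mathbb L^2$.*

From now on, $\theta_1=1$ and $\theta_d=2/(d+2)$ for $d\ge2$.

**Lemma 2.5.** *For $\gamma\ge1$, we have $V(f,\gamma t)\le C\gamma^{\theta_d}V(f,t)$.*

## 3 Minimax study over the orbit of a function

**Theorem 3.1.** *There are $c,C>0$, depending only on $d$ and $\kappa$, such that for every $f\in\mathbb L^2(\mathbb T)$ and every $n>0$,*
$$R_n(f)\le C\{\Psi(f,t)+t\}\quad\text{if }t\ge C/n,$$
$$R_n(f)\ge c\,\Psi(f,t)\quad\text{if }0<t\le c/n.$$

### 3.1 Proof of Theorem 3.1: upper bound

Fix $t>0$. The constants of this subsection depend only on $d$. The idea is that, by (6), two nearby functions have nearly the same best bandwidth. The second bandwidth is then cheap to describe once the first is given.

**Definition 3.1.** An anchored bandwidth $h$ is a *skeleton* of $g$ if, for every bandwidth $h'$,
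$$\int_{\{ah\le h'\}}h^{-d}\le a\,\mathcal B(g,h')/t.\tag{10}$$
Here $a=a(d)\ge8$ is fixed in the next proof.

**Lemma 3.1.** *Let $t'\ge t$. Every $f$ has a skeleton $h$, anchored on a set $X$, such that*
$$|X|\le V(f,t')/t',\qquad \mathcal B(f,h)\le C\{b(f,t)+V(f,t')\},\qquad N(h)\le\Phi(f,t)/t,$$
*and $|x-x'|\ge h(x)\vee h(x')$ for distinct $x,x'\in X$. For each $H\in\mathcal H_{1/2}$, the bandwidth*
$$h_H(y)=1\wedge\min_{x\in X}\{h(x)+|y-H(x)|\}$$
*is a skeleton of $f\circ H^{-1}$, and $\mathcal B(f\circ H^{-1},h_H)\le C\mathcal B(f,h)$.*

*Proof.* Let $h_*$ be the minimizer at level $t$, and let $X'$ be given by Lemma 2.2 at level $t'$. Go through $X'$ by increasing values of $h_*$. Keep $x$ if its distance to the points already kept is at least $h_*(x)$. This gives $X$.

Let $h$ be anchored on $X$ with radii $h_*(x)$. Then $h=h_*$ on $X$, and
$$h_*\le h\le2h_*+3\operatorname{dist}(\cdot,X').$$
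The three bounds follow, the second from (9).

Where $2h\le h'$, we have $h^{-d}\le2(h_*^{-d}-h'^{-d})$. So (6) gives (10) for $f$, with 2 in place of $a$.

Finally, $h/2\le h_H\circ H\le2h$. Apply the inequality just proved to the bandwidth $(h'\circ H)/2$, change variables, and use Lemma 2.1(a). This gives
$$\int_{\{8h_H\le h'\}}h_H^{-d}\le C\,\mathcal B(f\circ H^{-1},h')/t,$$
and we take $a=8\vee C$. The last assertion also follows from Lemma 2.1(a). ∎

We treat at the same time the classes needed in Section 4. For an integer $m\ge1$, let $\mathcal F_m$ consist of the functions $g$ with a skeleton $h$, anchored on at most $k$ points, such that
$$\mathcal B(g,h)\le mt,\qquad N(h)\le K,\qquad k\log(2+K/k)\le m,$$
for some integer $k\ge1$ and some $K\in\{1,2,4,\dots\}$.

**Lemma 3.2.** *Let $\mathcal G$ be either (i) $\mathcal F_m$, or (ii) $\mathcal O(f)$, with $m=\lceil1+\Psi(f,t)/t\rceil$. There is a countable set $\mathcal N$ such that:*

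- *every element of $\mathcal G$ is within distance $C\sqrt{mt}$ of $\mathcal N$;*
- *every ball of $\mathbb L^2$ of radius $\varepsilon\ge\sqrt{mt}$ contains at most $\exp(C_0\varepsilon^2/t)$ points of $\mathcal N$, where $C_0=C_0(d)$.*

*Proof.* It suffices to cover each subset of $\mathcal G$ of diameter at most $2\varepsilon$ by $\exp(C\varepsilon^2/t)$ balls of radius $C\sqrt{mt}$. A maximal $3C\sqrt{mt}$-separated subset of $\mathcal G$ then serves as $\mathcal N$.

In case (i) there are at most $Cm^2$ pairs $(k,K)$, so we may fix one. In case (ii) we use the skeletons $h_H$ of Lemma 3.1 with $t'=t$, and put $k=|X|$. In both cases $k\le2m$.

Fix $g$ in the subset, with skeleton $h$. Let $g'$ be any element of it, with skeleton $h'$.

*Step 1: reduction to counting cubes.* For each anchor $x$ of $h'$, with radius $r_x$, let $Q_x\ni x$ be the dyadic cube with $r_x/2<\ell(Q_x)\le r_x$. Let $h''$ be anchored on the centres of these cubes, with their sides as radii. Then $h''\le2h'$.

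By Lemmas 2.1(a) and 2.4(a), $g'$ is within $C\sqrt{mt}$ of $L_{h''}$, which has dimension at most $Cm$. A ball of radius $C\varepsilon$ in this space is covered by
$$(C\varepsilon/\sqrt{mt})^{Cm}\le\exp(C\varepsilon^2/t)$$
balls of radius $\sqrt{mt}$. So we need only show that the family $\{Q_x\}$ takes at most $\exp(C\varepsilon^2/t)$ values.

*Step 2: few new cubes are needed.* Let $\mathcal T$ be the set of dyadic cubes $P$ with $\inf_Ph\le3a\,\ell(P)$. It contains the root and is closed under taking parents. Since $h\le C\ell(P)$ on each $P\in\mathcal T$, summing a geometric series gives
$$|\mathcal T|=\int\sum_{P\in\mathcal T,\,P\ni y}\ell(P)^{-d}\,dy\le CN(h).$$

Call $P$ *new* if $P\notin\mathcal T$ and $P$ contains some $Q_x$. On a new cube, $h'\le3\ell(P)<h/a$. By the same computation and by (10) for $g'$, the number of new cubes is at most
$$C\int_{\{ah'\le h\}}h'^{-d}\le C\,\mathcal B(g',h)/t\le C\varepsilon^2/t=:D.\tag{11}$$
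Here we used $\mathcal B(g',h)^{1/2}\le\mathcal B(g,h)^{1/2}+2\varepsilon$.

*Step 3: case (i).* Mark the smallest cube of $\mathcal T$ containing each $Q_x$. At most $k$ out of $CK$ cubes are marked, which leaves $e^{Cm}$ possibilities. For each marked or new cube, specify which of its children are new, and whether it is one of the $Q_x$. This determines the family and leaves $C^{k+D}$ possibilities, as required.

*Step 4: case (ii).* We may assume $X=\{x_1,\dots,x_k\}\ne\emptyset$. Write $g=f\circ H^{-1}$ and $g'=f\circ H'^{-1}$. Put $Z=H(X)$ and $y_i=H'(x_i)$, and let $Q_i$ be the cube attached to $y_i$. Its side does not depend on $H'$.

For $i\ge2$, let $s_i=\min_{l<i}|x_i-x_l|$. Let $\Gamma_i$ be the chain of dyadic cubes that contain $Q_i$ and have side less than $s_i/2$. Let $\Gamma_1$ consist of all dyadic cubes containing $Q_1$. The chains have no cube in common, because $|y_i-y_l|\ge s_i/2$ for $l<i$.

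We encode $Q_1,\dots,Q_k$ in turn. If $l<i$ attains $s_i$, then $\ell(Q_l)\le s_i$ by the separation in Lemma 3.1, and $|y_i-y_l|\le2s_i$. So there are at most $C$ choices for the largest cube of $\Gamma_i$, or for $Q_i$ itself if $\Gamma_i$ is empty.

Next we give, in unary, the number $D_i$ of new cubes in $\Gamma_i$. These form the end of the chain, and $\sum D_i\le D$. If $\Gamma_i$ meets $\mathcal T$, then $D_i$ determines the side of the smallest cube $P_i$ of $\Gamma_i\cap\mathcal T$.

Since $h$ is anchored on $Z$, some $z_i\in Z$ is within $3a\,\ell(P_i)$ of $P_i$. Let $\Gamma_i'$ be the chain of cubes that contain $z_i$ and have the same sides as those of $\Gamma_i\cap\mathcal T$. Corresponding cubes of the two chains are at most $3a$ sides apart. Hence each dyadic cube belongs to at most $C$ of the chains $\Gamma_i'$.

Call a cube a *fork* if at least two of its children meet $Z$. There are fewer than $k$ forks. The chain $\Gamma'_i$ is determined by its first cube, for which there are $C$ choices, and by the child it takes at each fork. All the chains together pass through forks at most $Ck$ times.

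Given $\Gamma_i'$, there are $C$ choices for $P_i$. The remaining steps to $Q_i$ take at most $dD_i$ bits. The whole description has at most $C(k+D)$ bits, which proves the lemma. ∎

**Lemma 3.3.** *Let $t\ge C_1/n$, where $C_1=512(C_0+1)$. For $m$ in a set of positive integers, let $\mathcal N_m$ be sets, not all empty, with the second property of Lemma 3.2. Choose $(\hat m,\hat f)$ to minimize*
$$\|g\|^2-2\int g\,dY+mt\qquad\text{over }m\text{ and }g\in\mathcal N_m .$$
*Then, for all $f\in\mathbb L^2$,*
$$\mathbb E_f\|\hat f-f\|^2\le C\inf_m\{\operatorname{dist}(f,\mathcal N_m)^2+mt\}.$$

*Proof.* Put $S(m,g)=\|g-f\|^2+mt$. Fix a pair $(m_0,g_0)$, with value $S_0\ge t$.

Consider a pair with $S=S(m,g)\ge2S_0$. It does at least as well as $(m_0,g_0)$ only if $2n^{-1/2}\int(g-g_0)\,dW\ge S/2$. Since $\|g-g_0\|^2\le4S$, this has probability at most $e^{-nS/128}$.

At most $\exp\{(C_0+1)x/t\}\le e^{nx/512}$ pairs have $S\le x$. Let $x\ge2S_0$, and sum over the ranges $2^lx\le S<2^{l+1}x$. The probability that some pair with $S\ge x$ does as well as $(m_0,g_0)$ is then at most $2e^{-nx/256}$. So the minimum is attained almost surely, and integration in $x$ gives the bound. ∎

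Lemmas 3.2(ii) and 3.3, with a single value of $m$, prove the upper bound of Theorem 3.1.

### 3.2 Proof of Theorem 3.1: lower bound

#### 3.2.1 The term $V$

Let $B=B(x,r)$ belong to a packing. We have
$$e(f,B)\le|B|^{-1}\iint_{B\times B}|f(y)-f(y')|^2\,dy\,dy'.$$
Cutting each segment $[y,y']$ into $\lceil4/\kappa\rceil$ equal steps gives
$$e(f,B)\le C\sup_{|z|\le\kappa r/2}\int_B|f(y-z)-f(y)|^2dy.$$

Let $\chi$ take values in $[0,1]$, be $(2/r)$-Lipschitz, equal 1 on $B(x,3r/2)$ and vanish outside $2B$. For $|z|\le\kappa r/2$, the map $H_z=\mathrm{id}+z\chi$ belongs to $\mathcal H_\kappa$, and $H_z^{-1}(y)=y-z$ on $B$. By continuity in $z$, we can choose $z$ so that $\Delta_B=f\circ H_z^{-1}-f$ satisfies
$$\|\Delta_B\|^2=c\min\{e(f,B),1/n\},\qquad c\le1 .$$

The doubles of the balls are disjoint, so these warps can be applied independently. Assouad's lemma yields
$$R_n(f)\ge c\,V(f,1/n).\tag{12}$$

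#### 3.2.2 The term $b$

Let $t\le1/n$, and write $b=b(f,t)$ and $V=V(f,t)$. By (12), we may assume that $b>C_2V$, with $C_2$ as large as we wish. Take $X$ and $h_0$ from Lemma 2.2. If $X$ were empty, Lemma 2.1(a) would give $b\le CV$. So $X\ne\emptyset$ and $V\ge t$.

*Step 1: nested translations.* Take $\lambda=4000/\kappa$ in the construction of the nodes, and let $J$ be a large integer. Call $u=(j,x)$ *movable* if it is free, $\rho_j\le h_*(x)$ and $j\le J$. For such a node, put $j_u=j$, $x_u=x$ and
$$O_u=B(x,\rho_j/8),\quad I_u=B(x,2\rho_{j+1}),\quad z_u=(200\rho_{j+1},0,\dots,0),\quad I'_u=I_u-z_u .$$
Let $\chi_u$ take values in $[0,1]$, be $(16/\rho_j)$-Lipschitz, equal 1 on $B(x,\rho_j/16)$ and vanish outside $O_u$. It equals 1 on the disjoint balls $I_u$ and $I_u'$.

Let $u'=(j',x')$ be another movable node, with $j'\ge j$. If $|x'-x|<\rho_{j+2}$, then $j'>j$ and $O_{u'}\subset I_u$; we say that $u'$ is *below* $u$. Otherwise $O_{u'}$ and $O_u$ are disjoint, because $u$ is free. Thus the gradients of the $\chi_u$ have essentially disjoint supports.

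It follows that, for any bits $\omega=(\omega_u)$,
$$H_\omega=\mathrm{id}+\sum_u\omega_uz_u\chi_u\in\mathcal H_\kappa .$$
If $u$ is the highest node with $y\in O_u$, then $|H_\omega(y)-y|\le201\rho_{j_u+1}\le h_*(y)/20$. By Lemma 2.1(b), the functions $g_\omega=f\circ H_\omega^{-1}$ satisfy
$$\|g_\omega-f\|^2\le Cb.\tag{13}$$

Fix an integer $M\ge1$. Choose $J$ so that each $x\in X$ has more than $6M$ movable nodes $(j,x)$. This is possible because $(j,x)$ is a free node for all large $j$. We claim that
$$\text{if }2^M\text{ balls of radius }\varepsilon\text{ cover }\{g_\omega\},\text{ then }\ b\le C_3(\varepsilon^2+V+Mt).\tag{14}$$

*Step 2: most bits remain undetermined.* One of the covering balls contains $g_\omega$ for a proportion at least $2^{-M}$ of the $\omega$. Let $\omega,\omega'$ be independent and uniform among these. Then $\|g_\omega-g_{\omega'}\|\le2\varepsilon$.

Call $u$ *biased* if $\mathbb P(\omega_u=1)\notin[1/4,3/4]$. A biased bit has binary entropy less than $5/6$. By subadditivity of entropy, at most $6M$ nodes are biased. For each other node, $\mathbb P(\omega_u\ne\omega'_u)\ge3/8$.

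Let $\mathcal U$ be the set of highest unbiased nodes. Their balls $O_u$ are disjoint, so $|\mathcal U|\le|X|$. By the choice of $J$, each $x\in X$ satisfies $|x-x_u|<\rho_{j_u+2}$ for some $u\in\mathcal U$.

*Step 3: undetermined nodes carry little oscillation.* Let $\mathcal D$ be the set of highest nodes at which $\omega$ and $\omega'$ differ. Take $w\in\mathcal D$, say with $\omega_w=0$ and $\omega'_w=1$. The nodes above $w$ contribute the same translation $\tau$ to both maps on $O_w$.

The map $H_\omega$ sends $I_w$ onto $G_w=I_w+\tau$, while $H_{\omega'}$ translates $I'_w$ onto $G_w$. Therefore
$$e(f,I_w)\le2^de(g_\omega,G_w)\le C\int_{G_w}|g_\omega-g_{\omega'}|^2+C\,e(f,I'_w).$$

For $w\in\mathcal D$, the sets $G_w\subset H_\omega(O_w)=H_{\omega'}(O_w)$ are disjoint, and the balls $I'_w$ form a packing. These balls are $h_0$-admissible, since their centres are at distance at least $199\rho_{j_w+1}$ from $X$. Hence
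$$\sum_{w\in\mathcal D}e(f,I_w)\le C(\varepsilon^2+V).$$

If $u\in\mathcal U$ and $\omega_u\ne\omega'_u$, then $I_u\subset I_w$ for some $w\in\mathcal D$. Using superadditivity and taking expectations, we obtain
$$\sum_{u\in\mathcal U}e(f,I_u)\le C(\varepsilon^2+V).\tag{15}$$

*Step 4: a competing bandwidth.* Put $r_u=\rho_{j_u+1}$ and
$$h(y)=\min_{u\in\mathcal U}(r_u+|y-x_u|).$$
Consider an $(h/32)$-admissible ball centred at $y$. If $|y-x_u|\le r_u$ for some $u\in\mathcal U$, the ball lies in $I_u$. Otherwise $\operatorname{dist}(y,X)\ge h(y)/4$, and the ball is $h_0$-admissible. By Lemma 2.1(a) and (15),
$$\mathcal B(f,h)\le C\,\mathcal B(f,h/32)\le C(\varepsilon^2+V).$$

We now bound $\int(h^{-d}-h_*^{-d})_+$. For each $y$, let $u$ attain the minimum defining $h(y)$, and put $s_u=h_*(x_u)$.

Suppose first that $h(y)\ge s_u/(2\lambda)$. Since $h_*(y)-h(y)\le s_u$, the integrand is at most
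$$d\,s_u\max\{|y-x_u|,\ s_u/(2\lambda)\}^{-d-1}.$$
This has integral at most $C$ for each $u$. So these points contribute at most $C|X|$.

Otherwise, choose $j$ with $\rho_{j+1}\le h(y)<\rho_j$. Then $j\le j_u$ and $\rho_j<s_u/2$. Choose $z\in X_{j+2}$ with $|z-x_u|<\rho_{j+2}$. There are three possibilities:

- $z\notin X_j$;
- $(j,z)$ is a node that is not free;
- $(j,z)$ is movable. In this case it is $u$ itself, or it lies above $u$ and is therefore biased.

By Lemma 2.3, there are at most $5|X|+6M$ such pairs $(j,z)$. Each contributes at most $C$, since $y\in B(z,2\rho_j)$ and $h(y)\ge\rho_{j+1}$.

The integral is thus at most $C(|X|+M)$. As $t|X|\le V$, inequality (5) proves (14).

*Step 5: conclusion.* Take $C_2=8C_3$, $\varepsilon^2=b/(4C_3)$ and $M=\lfloor\varepsilon^2/t\rfloor\ge2$. Then the conclusion of (14) fails. So more than $2^M$ of the $g_\omega$ are $\varepsilon$-separated.

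By (13), their squared mutual distances are at most $CMt$. If $nt$ is small enough, Fano's lemma gives $R_n(f)\ge cb$. Together with (12), this proves Theorem 3.1. ∎

**Example 3.1.** Let $f$ be a nonconstant $C^1$ function. A constant bandwidth and a regular packing, both at scale $t^{1/(d+2)}$, show that $V$ and $\Phi$ are of order $t^{2/(d+2)}$ as $t\to0$. By (7), $R_n(f)\asymp n^{-2/(d+2)}$.

Let $d\ge2$, and let $f$ be the indicator of a small Euclidean ball with boundary $S$. Use $h=t^{1/d}+\operatorname{dist}(\cdot,S)$ and a packing along $S$ at scale $t^{1/d}$. This gives $R_n(f)\asymp n^{-1/d}$.

The estimator of Theorem 3.1 uses $f$, which leads to the next question.

**Question 3.1.** How closely can an estimator that does not know $f$ approach $R_n(f)$?

## 4 The price of not knowing the template

**Theorem 4.1.** *There is $A_0=A_0(d,\kappa)$ such that, for every $A\ge A_0$ and all large $n$,*
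$$\inf_{\hat f}\ \sup_{\|f\|_\infty\le1}\ \frac{\mathbb E_f\|\hat f-f\|^2}{R_{n/A}(f)+1/n}\ \asymp\ (\log\log n)^{\theta_d},\tag{16}$$
*with constants depending on $d,\kappa,A$. The upper bound is attained by an estimator $\hat f_n$ that depends only on $n$ and $d$. For every $f\in\mathbb L^2(\mathbb T)$ and every $n$, this estimator also satisfies*
$$\mathbb E_f\|\hat f_n-f\|^2\le C\,\Phi(f,1/n).\tag{17}$$

### 4.1 Proof of Theorem 4.1: upper bound

Take $t=C_1/n$. Let $\hat f_n$ be the estimator of Lemma 3.3, built on the nets of all the classes $\mathcal F_m$. Its risk on $\mathcal F_m$ is at most $Cmt$.

Apply Lemma 3.1 with $t'=\gamma t$, where $\gamma\ge1$, and let $k=|X|\le V(f,\gamma t)/(\gamma t)$. We obtain
$$\mathbb E_f\|\hat f_n-f\|^2\le C\Big\{t+b(f,t)+V(f,\gamma t)+tk\log\Big(2+\frac{\Phi(f,t)}{tk}\Big)\Big\}.\tag{18}$$
The last term is omitted when $k=0$, since then $h=1$.

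For $\gamma=1$, inequality (7) shows that the right side is at most $C\Phi(f,t)\le CC_1\Phi(f,1/n)$. This proves (17).

Now let $\|f\|_\infty\le1$, and put $w=1+V(f,t)/t$. The bandwidth $h_X$ of Lemma 2.2 at level $t$ has at most $w$ anchors, all of radius at least $ct^{1/d}$. Hence $N(h_X)\le Cw\log n$, and $\Phi(f,t)\le Ctw\log n$.

Take $\gamma=\log\log n$. The last term of (18) is at most
$$tk\log(C\log n)+tk\log(2+w/k)\le Ctk\gamma+tw\le CV(f,\gamma t)+t.$$
Lemma 2.5 now gives
$$\mathbb E_f\|\hat f_n-f\|^2\le C\{t+b(f,t)+\gamma^{\theta_d}V(f,t)\}.$$
If $A$ is large enough, Theorem 3.1 gives $\Psi(f,t)\le CR_{n/A}(f)$. This proves the upper bound.

### 4.2 Proof of Theorem 4.1: lower bound

Here the constants may depend on $A$. We bound $R_{n/A}$ by Theorem 3.1, with $t$ a fixed multiple of $1/n$.

#### 4.2.1 The case $d=1$

We use step functions of the type that Gao, Han and Zhang (2020) used to obtain an iterated logarithm in isotonic regression. Let $j$ range over the $q$ integers in $[3,\frac12\log_2n]$. Put $\sigma^2=(\log q)/(4n)$ and
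$$f_j=1_{[0,1/2)}-\sigma2^{j/2}\,1_{[0,2^{-j})}.$$
For large $n$ we have $\sigma2^{j/2}\le1/2$, so $\|f_j\|_\infty\le1$. The squared mutual distances are $2\sigma^2(1-2^{-|j-j'|/2})$. By Fano's lemma, every estimator has risk at least $c(\log\log n)/n$ at some $f_j$.

It remains to show that $\Psi(f_j,t)\le Ct$. Let $x_1,x_2,x_3$ be the jump points of $f_j$, and let $\alpha_i>0$ be the sizes of the jumps. Only balls containing a jump have nonzero oscillation, so $V(f_j,t)\le3t$.

Write $b=b(f_j,t)$. The function $f_j$ is monotone on each $B(x_i,1/8)$. So $e(f_j,B(x_i,r))\ge\alpha_i^2r/2$ for $r\le1/8$, and therefore
$$b\ge\alpha_i^2h_*(x_i)/16 .$$

Let $h(y)=1\wedge\min_i(t/\alpha_i^2+|y-x_i|)$. An $h$-admissible ball containing $x_i$ has radius at most $t/\alpha_i^2$. So $\mathcal B(f_j,h)\le Ct$. Since $h_*(y)\le h_*(x_i)+|y-x_i|$, inequality (5) gives
$$b\le Ct+2t\sum_i\log_+\frac{\alpha_i^2h_*(x_i)}t\le Ct+6t\log_+\frac{16b}t .$$
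Thus $b\le Ct$, and $R_{n/A}(f_j)\le C/n$.

#### 4.2.2 The case $d\ge2$

We place weak bumps at unknown scales around one strong bump.

For an integer $q$, put $k=q^{d+1}$ and $J=kq+5$. Take the largest $q$ with $2^{dJ}\le\sqrt n$, so that $\log q\asymp\log\log n$. Fix a Lipschitz function $\varphi$ of norm one supported in $\{1/2\le|x|\le1\}$. The functions $\varphi_j=2^{jd/2}\varphi(2^j\cdot)$, $j\ge3$, are orthonormal.

Consider
$$f=n^{-1/2}\sum_{i=0}^k\sqrt{\Lambda_i}\,\varphi_{j_i}.$$
Here $j_0=J$ and $\Lambda_0=k^{(d+2)/d}$. For $i\ge1$,
$$j_i\in\{(i-1)q+3,\dots,iq+2\},\qquad\Lambda_i=\Lambda:=\tfrac14\log q .$$
For large $n$ we have $\|f\|_\infty\le1$.

Take $j_1,\dots,j_k$ independent and uniform in their blocks. The blocks give independent experiments on orthogonal subspaces. Fano's lemma in each block shows that every estimator has average risk at least $ck\Lambda/n$.

Put $M=\sum_{i=0}^k\Lambda_i^{d/(d+2)}\le2k\Lambda^{d/(d+2)}$. We show that $\Psi(f,t)\le CM/n$ for each of these functions.

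Let
$$S_i=\{2^{-j_i-1}\le|x|\le2^{-j_i}\},\qquad\delta_i=2^{-j_i}\Lambda_i^{-1/(d+2)}.$$
Call a ball *narrow* if its radius is at most $\delta_i$ for every $S_i$ that it meets. For large $n$, a narrow ball meets at most three of the $S_i$. By the Lipschitz bound on $\varphi$, the narrow balls of a packing have total oscillation at most
$$C\sum_i(\Lambda_i/n)(2^{j_i}\delta_i)^2=CM/n.$$
By a volume count, the packing has at most $C\sum_i(2^{j_i}\delta_i)^{-d}=CM$ other balls. Hence $V(f,t)\le CM/n$.

Next put
$$h_1(y)=2^{3-J}+|y|,\qquad h(y)=h_1(y)\wedge\min_i\{\delta_i+\operatorname{dist}(y,S_i)\}.$$
All $h$-admissible balls are narrow, so $\mathcal B(f,h)\le CM/n$. Moreover,
$$\int(h^{-d}-h_1^{-d})\le CM .$$
Indeed, the $i$-th term of the minimum contributes at most $C(2^{j_i}\delta_i)^{-d}$ on $\{|y|\le2^{4-j_i}\}$. Elsewhere its integrand is at most $C2^{-j_i}|y|^{-d-1}$.

Since $N(h_1)\le CJ$ and $M\le J$, we get $b(f,t)\le\Phi(f,t)\le CJ/n$.

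If $h_*(0)>2^{3-J}$, the ball $B(0,2^{-J})$ would be $h_*$-admissible, and so $b(f,t)\ge c\Lambda_0/n$. This is impossible for large $n$, because $\Lambda_0/J\to\infty$. Therefore $h_*\le h_1$, and (5) improves the bound to $b(f,t)\le CM/n$.

Thus $R_{n/A}(f)+1/n\le Ck\Lambda^{d/(d+2)}/n$. The left side of (16) is therefore at least $c\Lambda^{2/(d+2)}$, which proves Theorem 4.1. ∎

**Remark 4.1.** For smoother warps the price is a power of $n$. Let $f$ range over a Hölder ball of order $s\le1$, and restrict $H$ to a Hölder ball of order $\beta>1$. Each orbit then has $\varepsilon$-entropy $O(\varepsilon^{-d/(s\beta)})$. Least squares on a net gives the oracle a risk $O(n^{-2s\beta/(2s\beta+d)})$. Without the template, the minimax risk is of order $n^{-2s/(2s+d)}$.

## 5 The ideal maxiset

Let $r=(r_n)_{n\in\mathbb N^*}$ be a positive sequence such that
$$\sup_n\frac1{nr_n}\sum_{m=1}^nr_m<\infty.\tag{19}$$
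This holds for $r_n=n^{-\alpha}(\log2n)^\beta$ with $0<\alpha<1$ and $\beta\in\mathbb R$.

The maxiset of a procedure $\tilde f=(\tilde f_n)$ is
$$MS(\tilde f,r)=\Big\{f\in\mathbb L^2:\ \sup_nr_n^{-1}\mathbb E_f\|\tilde f_n-f\|^2<\infty\Big\}.$$
We compare it with the space
$$\mathcal A(r)=\Big\{f\in\mathbb L^2:\ \sup_nr_n^{-1}\Phi(f,1/n)<\infty\Big\}.$$

**Theorem 5.1.** *Assume (19).*

*(a) The space $\mathcal A(r)$ is invariant under all bi-Lipschitz homeomorphisms of $\mathbb T$. It is contained in the maxiset of the procedure of Theorem 4.1.*

*(b) Let $\tilde f$ be any procedure. If $\mathcal O(f)\subset MS(\tilde f,r)$ for some $\kappa>0$, then $f\in\mathcal A(r)$.*

Thus $\mathcal A(r)$ contains every warp-invariant subset of every maxiset at rate $r$. Part (b) does not assume that the risk is bounded uniformly over the orbit.

*Proof.* (a) Let $H$ and $H^{-1}$ be $K$-Lipschitz. If $h$ is a bandwidth, so is $K^{-1}h\circ H^{-1}$. Lemma 2.1(a) then gives $\Phi(f\circ H^{-1},t)\le C_K\Phi(f,t)$. The inclusion follows from (17).

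(b) The set $\mathcal H_\kappa$ is compact for uniform convergence. The law of $Y$ is continuous in total variation as a function of the signal. By truncating the loss, we see that the risk of $\tilde f_n$ is lower semicontinuous on $\mathbb L^2$.

For each integer $L$, the set of $H$ for which the risk at $f\circ H^{-1}$ is at most $Lr_n$ for all $n$ is therefore closed. These sets cover $\mathcal H_\kappa$. By Baire's theorem, one of them has nonempty interior.

After shrinking its displacement slightly, we find a point $H_0$ of this interior that belongs to $\mathcal H_{\kappa_0}$ for some $\kappa_0<\kappa$. If $\kappa'$ is small, the interior contains $H\circ H_0$ for every $H\in\mathcal H_{\kappa'}$. Thus $g=f\circ H_0^{-1}$ satisfies $R_n(g)\le Lr_n$, with $\kappa'$ in place of $\kappa$.

Theorem 3.1 gives $b(g,c/m)\le Cr_m$ for all $m$, where we may take $c\le1$. Using the minimizer at level $c/m$ as a competitor at level $c/(m+1)$, we obtain
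$$(m+1)\,\Phi\Big(g,\frac c{m+1}\Big)\le m\,\Phi\Big(g,\frac cm\Big)+b\Big(g,\frac cm\Big).$$
Summation and (19) give $\Phi(g,c/n)=O(r_n)$. Since $\Phi(g,1/n)\le c^{-1}\Phi(g,c/n)$, we have $g\in\mathcal A(r)$. By (a), $f\in\mathcal A(r)$. ∎

**Remark 5.1.** The maxiset of dyadic CART also contains $\mathcal A(r)$. There are at most $C^q$ partitions of $\mathbb T$ into $q$ dyadic cubes. By Theorem 4.2 of Massart (2007), piecewise constant least squares with a large enough penalty $C|\mathcal P|/n$ therefore has risk at most
$$C\inf_{\mathcal P}\Big\{\sum_{Q\in\mathcal P}e(f,Q)+|\mathcal P|/n\Big\}.$$
Given $h$, take the maximal dyadic cubes with $\ell(Q)\le\inf_Qh/20$. There are at most $CN(h)$ of them. By (22) below, the risk is at most $C\Phi(f,1/n)$.

## 6 Heteroscedastic Gaussian noise model

Let $d=1$, and identify $[0,1)$ with $\mathbb T$. The main model of Chesneau (2007) is
$$dY(x)=\frac{f(x)}{v(x)}\,dx+n^{-1/2}dW(x),\tag{20}$$
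with $v$ known. Assume that $0<v<\infty$ almost everywhere, and that $G(x)=\int_0^xv^{-2}$ satisfies $G(1)=1$.

**Theorem 6.1.** *In model (20), use the loss $\int|\hat f-f|^2v^{-2}$ and the warps $G^{-1}\circ H\circ G$ with $H\in\mathcal H_\kappa$. Evaluate $\Psi$ and $\Phi$ at $f\circ G^{-1}$, and understand "bi-Lipschitz" in the coordinate $G$. Then Theorems 3.1, 4.1 and 5.1 hold on $\mathbb L^2(v^{-2}dx)$, with constants independent of $v$.*

*Proof.* The map $\varphi\mapsto(\varphi\circ G)/v$ is unitary on $\mathbb L^2([0,1])$, and it sends $F=f\circ G^{-1}$ to $f/v$. So (20) is equivalent to (1) with signal $F$. The stated loss and warps become the quadratic loss and the warps of Definition 2.1. ∎

No Muckenhoupt condition is needed, because the loss is weighted. If $v$ is bounded above and below, this loss is equivalent to the usual one. We make no claim for the unweighted $\mathbb L^p$ loss with general $v$.

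## 7 Appendix: Proofs of technical lemmas

We start with two elementary facts.

*Gluing.* Let $A$ be a union of boundedly many sets $A_i$. Suppose that each $A_i$ after the first meets an earlier one in measure at least $c|A|$. Then
$$e(f,A)\le C\sum_ie(f,A_i).\tag{21}$$
Indeed, the means $m_i$ of $f$ on the $A_i$ satisfy $|m_i-m_l|^2|A_i\cap A_l|\le2e(f,A_i)+2e(f,A_l)$.

*Whitney cover.* Given $h$, choose a maximal disjoint family of balls $B(y_\nu,h(y_\nu)/160)$. The balls $W_\nu=B(y_\nu,h(y_\nu)/40)$ cover $\mathbb T$.

If two balls $8W_\nu$ meet, their radii are comparable. So each meets a bounded number of others, and the balls $4W_\nu$ split into $C$ packings of $h$-admissible balls.

Call a set *$h$-small* if it lies within distance $h(y)/20$ of some point $y$. If $y\in W_\nu$, such a set lies in $4W_\nu$. By superadditivity, disjoint $h$-small sets $A_i$ satisfy
$$\sum_ie(f,A_i)\le\sum_\nu e(f,4W_\nu)\le C\,\mathcal B(f,h).\tag{22}$$

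**Proof of Lemma 2.1.** (a) Take a packing of $h'$-admissible balls. Cover each of its balls, of radius $r$, by a regular family of $C_K$ overlapping subcubes of radius $r/\lceil3K^2\rceil$.

At the centre $x'$ of a subcube, $7r<h'(x')\le Kh(H^{-1}(x'))$. So the preimage of the subcube under $H$ is $h$-small. These preimages split into $C_K$ disjoint families. Apply (21), change variables, and apply (22).

(b) We have $U(A\cap W_\nu)\subset4W_\nu$. Hence
$$\int_{A\cap W_\nu}|f\circ U-f|^2\le2(K+1)\,e(f,4W_\nu).$$
Sum over $\nu$ and use (22). ∎

**Proof of Lemma 2.2.** Put
$$h_0(x)=\sup\{r\le1/8:\ e(f,B(x,r))\le t\}.$$
This function is positive. It is 1-Lipschitz, since $B(y,r-|x-y|)\subset B(x,r)$. Every $h_0$-admissible ball has oscillation at most $t$, so $\mathcal B(f,h_0)\le V(f,t)$. The bound for bounded $f$ follows from $e(f,B(x,r))\le(2r)^d$.

Choose points $x_1,x_2,\dots$ in turn, with $x_i$ minimizing $h_0$ on the closed set
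$$\{x:\ |x-x_l|\ge4h_0(x)\ \text{for all }l<i\}.$$
Stop when this set is empty or the minimum equals $1/8$.

The values $h_0(x_i)$ are nondecreasing, so the balls $B(x_i,h_0(x_i))$ form a packing. By continuity in the radius, each has oscillation $t$. Thus the process stops with a set $X$ of at most $V(f,t)/t$ points. Every $x$ then satisfies $h_0(x)=1/8$ or $\operatorname{dist}(x,X)<4h_0(x)$.

The hypothesis of (9) implies $h\le8K(h'\vee h_0)$. So (9) follows from Lemma 2.1(a) and subadditivity. For the last assertion, note that $h_X\le h_0+2\operatorname{dist}(\cdot,X)$. ∎

**Proof of Lemma 2.3.** Let $x'$ witness that $(j,x)$ is not free. Take $z\in X_{j+2}$ with $|z-x'|<\rho_{j+2}$. Then $0<|z-x|<\rho_j/2$. Hence $z\notin X_j$, and the pair $(j,z)$ determines $x$. Each $z$ belongs to $X_{j+2}\setminus X_j$ for at most two values of $j$. ∎

**Proof of Lemma 2.4.** Construct the nodes of the anchor set $X$ with $\lambda=100$. Call $(j,x)$ *plain* if it is free and $h(x)\le\rho_{j+2}$. Attach to it the shell
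$$\{y:\ \rho_{j+1}/16\le|y-x|<\rho_j/16\}.$$
On this shell, $h(y)\ge\operatorname{dist}(y,X)\ge\frac45|y-x|$. A *ring* is the union of the shells along a maximal run of consecutive plain nodes with the same centre.

*Step 1: there are at most $3k$ rings, and their closures are disjoint.* A run starts either at the first node of its centre or just after a node that is not free. Lemma 2.3 gives the count.

Rings with the same centre are separated by a missing shell. Now take plain nodes $(j,x)$ and $(j',x')$ with $j\le j'$ and $x\ne x'$. Either $|x-x'|\ge\rho_j/4$, or $\rho_{j'}\le|x-x'|<\rho_{j+2}$. In the latter case the second shell lies in $B(x,2\rho_{j+2})$. In both cases the shells are at positive distance.

*Step 2: at most $C(k+1)$ balls $W_\nu$ meet the complement $\Omega$ of the rings.* Let $y\in\Omega$. The points with $h(y)\ge\rho_1$ account for at most $C$ balls.

Otherwise, choose $j\ge1$ with $\rho_{j+1}\le h(y)<\rho_j$. Write $h(y)=h(x')+|y-x'|$ with $x'\in X$. Take $x\in X_{j+3}$ with $|x-x'|<\rho_{j+3}$. At least one of the following holds:

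- $\rho_{j+3}\le h(x')<\rho_j$;
- $x\notin X_{j-1}$;
- one of the nodes $(j-1,x)$ and $(j,x)$ is not free.

For if all three fail, both nodes are plain and $\rho_{j+1}/2<|y-x|<2\rho_j$. This would put $y$ in one of their shells.

The three cases involve at most $Ck$ pairs $(j,x')$ or $(j,x)$. For each pair, $y$ is within $2\rho_j$ of the point, and $h(y)\asymp\rho_j$. So each pair accounts for at most $C$ balls.

*Step 3: the rings have total oscillation at most $C\mathcal B(g,h)$.* When $d=1$, treat the two intervals of each ring as separate rings.

On a ring $\Sigma$ with centre $x$, put $U(y)=x+\mu(y-x)$, where $\mu=26/25$. Let
$$\Sigma^-=\{y\in\Sigma:U(y)\in\Sigma\},\qquad\Sigma^+=\Sigma\setminus\Sigma^-.$$
If $s$ is the mean of $g$ on $\Sigma^+$, then
$$\|g-s\|_{\mathbb L^2(\Sigma)}\le e(g,\Sigma^+)^{1/2}+\|g-g\circ U\|_{\mathbb L^2(\Sigma^-)}+\mu^{-d/2}\|g-s\|_{\mathbb L^2(\Sigma)}.$$
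Absorbing the last term gives
$$e(g,\Sigma)\le C\,e(g,\Sigma^+)+C\int_{\Sigma^-}|g-g\circ U|^2 .$$

The integrals sum to at most $C\mathcal B(g,h)$ by Lemma 2.1(b), applied on the union of the sets $\Sigma^-$. Each $\Sigma^+$ is a connected cubical shell of fixed shape, or an interval. It is a union of boundedly many overlapping $h$-small cubes. So (21) and (22) bound the remaining sum.

*Proof of (a).* Partition $\Omega$ into at most $C(k+1)$ sets, each inside one $W_\nu$. Let $L_h$ be spanned by the indicators of these sets and of the rings. Step 3 and (22) give the bound.

*Proof of (b).* For each $W_\nu$ meeting $\Omega$, take a cut-off $\psi_\nu$ with values in $[0,1]$, equal to 1 on $W_\nu$, vanishing outside $2W_\nu$, and satisfying $|\nabla\psi_\nu|\le C/h$. For each ring, put
$$\psi_\Sigma=\Big(1-\sum_\nu\psi_\nu\Big)_+1_\Sigma .$$
This function is Lipschitz, because $\partial\Sigma\subset\overline\Omega$ by Step 1.

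Dividing all these functions by their sum gives a partition of unity $(\chi_i)$ with $|\nabla\chi_i|\le C/h$. It is subordinate to the sets $4W_\nu$ and $\Sigma$, which have bounded overlap. Its gradients vanish almost everywhere outside the union $\Omega'$ of the chosen balls $2W_\nu$. By Step 2, $\int_{\Omega'}h^{-d}\le C(k+1)$.

Let $m_i$ be the mean of $g$ on the $i$-th set, and put $g_0=\sum m_i\chi_i$. Since $\nabla g_0=\sum(m_i-g)\nabla\chi_i$, Step 3 and (22) give
$$\|g-g_0\|^2+\|h\nabla g_0\|^2\le C\,\mathcal B(g,h).$$

For $d\ge2$, the exponent $p=2d/(d+2)$ is at least 1. The Sobolev–Poincaré and Hölder inequalities yield
$$e(g_0,\mathbb T)^{1/2}\le C\|\nabla g_0\|_{\mathbb L^p}\le C\|h\nabla g_0\|\Big(\int_{\Omega'}h^{-d}\Big)^{1/d}.$$
This proves (b). ∎

**Proof of Lemma 2.5.** The case $d=1$ is immediate from (3). Let $d\ge2$, and write $V=V(f,t)$. Lemma 2.4(b), applied to the bandwidth $h_X$ of Lemma 2.2, gives
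$$e(f,\mathbb T)\le C(1+V/t)^{2/d}V .$$
Considering separately the cases $V/t\le\gamma^{d/(d+2)}$ and $V/t>\gamma^{d/(d+2)}$, we deduce that
$$\min\{e(f,\mathbb T),\gamma t\}\le C\gamma^{2/(d+2)}V(f,t).\tag{23}$$

Now let $B$ be a ball of radius $r$ in a packing. Extend $f|_B$ by even reflections to a function $\bar f$ on the torus of side $4r$. After an isometric rescaling of $\mathbb L^2$, (23) applies to $\bar f$. The packings involved have radii at most $r/2$.

Split such a packing according to which of the $2^d$ copies of $\overline B$ contains the centre. Keep the part with the largest contribution, and reflect it so that its centres lie in $\overline B$. Each resulting ball $B'$ satisfies $2B'\subset2B$ and $e(\bar f,B')\le2^de(f,B')$.

We have found a packing, with doubles inside $2B$, for which
$$\min\{e(f,B),\gamma t\}\le C\gamma^{2/(d+2)}\sum_{B'}\min\{e(f,B'),t\}.$$
As $B$ ranges over the original packing, these packings together form a packing. Summation proves the lemma. ∎
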